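\documentclass{article}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newcommand{\proof}{\noindent{\bf Proof. }}
\newcommand{\qed}{~$\Box$\medskip}
\newcommand{\up}{\mathrm{up}}
\newcommand{\dn}{\mathrm{dn}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}

\title{A Spectral Characterization of Interior\\ Hierarchical Non-Emitting Markov Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine which stationary sources are generated by hierarchical
non-emitting Markov models of finite order with interior parameters,
meaning that no permitted transition has probability zero.  They are
exactly the sources of finite rank whose minimal matrices meet one
spectral condition: all products have the same number of nonzero
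eigenvalues, these are positive, and their consecutive ratios are
uniformly exponentially small in the length of the product.  The same
condition decides whether an interior model can predict a stationary
source at its entropy rate.  The proof also gives a converse to the
Gantmacher--Krein theorem for products of finitely many invertible
matrices.
\end{abstract}

\section{Introduction}

The hierarchical non-emitting model of Ristad and Thomas \cite{rt}
differs from an interpolated Markov model in one respect.  When it
shortens its context, the discarded symbols stay discarded.  Ristad
and Thomas found that this change improves the prediction of natural
language, and they explained that the length of the context becomes a
hidden memory.  They proved by an example that this memory can do
something no Markov model can do, and they placed their model between
Markov models and hidden Markov models.  This leaves open which kinds
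of memory the model can represent.

We answer that question for stationary sources and {\em interior}
models, in which every permitted transition has positive probability.
A source of finite rank has an essentially unique minimal description
by matrices $M_y$, one for each symbol $y$.  The eigenvalues of the
product $M_x$ along a string $x$ are the exponential rates that appear
in the probability of a long repetition of $x$.  We prove that a
stationary source is generated by an interior model of some finite
order if and only if it has finite rank, all the $M_x$ have the same
number $d$ of nonzero eigenvalues, and these satisfy
\[
  0<\mu_{i+1}(x)\le\theta^{|x|}\mu_i(x)\quad(1\le i<d),
  \qquad \mu_1(x)>0,
\]
for a fixed $\theta<1$.  The condition refers only to the source, and
we do not assume that the source has a hidden Markov model.  The main
work is to construct a model from eigenvalue information alone.  We
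also show that a $d$-state hidden Markov source with an oscillatory
transition matrix and positive emission probabilities is generated by
a model of order $2d-2$.  This order is optimal when the source has
rank $d$.

The study of which processes a class of hidden models can generate
goes back to Blackwell and Koopmans \cite{bk}.  The Markov sources are
those for which all long products $M_x$ have rank at most one
\cite{bp}.  For hidden Markov sources, Heller's criterion
\cite{heller} asks for an invariant polyhedral cone, and Anderson
\cite{anderson} gives sufficient conditions for a realization.  The
closest relatives of our theorem concern a single matrix.  They are
Stieltjes' theorem on continued fractions with positive coefficients
\cite{stieltjes}, and its form in linear systems theory, where simple
nonnegative poles with positive residues correspond to totally
nonnegative realizations \cite{gs,gbs}.  For products of different
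matrices, total positivity is known to force positive, simple
eigenvalues \cite{gk,amg,kmf}.  We need the opposite direction.  Our
route to it begins with a theorem of Kassel and Potrie \cite{kp},
which turns eigenvalue gaps into invariant splittings.

The paper has seven further sections and an appendix.
Section~\ref{sources} introduces the spectral condition, and
section~\ref{paths} describes the model in terms of lattice paths.
Section~\ref{spectra} shows that the condition is necessary.
Section~\ref{determinants} recognizes a model by the signs of certain
determinants.  Section~\ref{realization} produces those signs from the
spectral condition, which proves the main theorem
(theorem~\ref{main}) and the converse to the Gantmacher--Krein theorem
(theorem~\ref{converse}).  Section~\ref{hmm} treats hidden Markov
sources, and section~\ref{conclusion} concludes.
Appendix~\ref{perturb} shows, for minimal hidden Markov models with
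positive invertible matrices, that when the condition fails an
arbitrarily small perturbation defeats non-interior models as well.

Throughout, $A$ is a finite alphabet and $\epsilon$ is the empty
string.  A string $x$ has length $|x|$, and $x(s,t]$ is its substring
$x_{s+1}\cdots x_t$.  We write $x^-$ for $x$ without its first symbol
and $x^j$ for $j$ copies of $x$.  The same substring notation applies
to a sequence $\omega\in A^\ZZ$, and $\sigma$ is the shift,
$(\sigma\omega)_t=\omega_{t+1}$.  For positive functions, $F\asymp F'$
means that $F/F'$ is bounded away from zero and infinity on their
common domain.  Eigenvalues are counted with algebraic multiplicity,
and matrices act on row vectors.

\section{Sources}\label{sources}

In this section we define the spectral condition and show that it may
be checked on any representation of a source.  We then relate optimal
prediction to exact representation.

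A {\em source} is a function $p:A^*\to[0,1]$ with $p(\epsilon)=1$ and
$\sum_y p(xy)=p(x)$.  It is {\em stationary} if also
$\sum_y p(yx)=p(x)$.  A {\em representation} of $p$ consists of real
square matrices $M_y$, a row vector $\pi$ and a column vector $f$ with
\[
  p(x)=\pi M_xf,\qquad M_x=M_{x_1}\cdots M_{x_{|x|}} .
\]
A {\em hidden Markov model} is a representation in which the $M_y$ are
nonnegative, $\sum_yM_y$ is stochastic, $\pi$ is a probability vector,
and $f=\one$.

A source has {\em finite rank} if it has a representation, and its
rank is the least possible dimension.  We use the following standard
facts \cite{br}.  A representation has least dimension, or is
{\em minimal}, exactly when the vectors $\pi M_u$ span the row space
and the vectors $M_vf$ span the column space.  The minimal
representation is unique up to similarity.  It is obtained from any
other representation by restricting to an invariant subspace and then
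taking a quotient.  In particular, the eigenvalues of its matrix $M_x$
are among those of the corresponding matrix in any representation.

We call a family of matrices $(M_y)$ {\em positively separated of
width $d$} if there is $\theta<1$ such that, for every nonempty $x$,
the matrix $M_x$ has exactly $d$ nonzero eigenvalues, these are real
and positive, and in decreasing order they satisfy
\begin{equation}\label{gap}
  \mu_{i+1}\le\theta^{|x|}\mu_i\qquad(1\le i<d).
\end{equation}
A source is {\em positively separated} if it has finite rank and the
matrices of its minimal representation are positively separated.

A constant number of nonzero eigenvalues forces a constant rank on
long strings.

\begin{lemma}\label{rank}
Suppose that $M_x$ has exactly $d$ nonzero eigenvalues for every
nonempty $x$.  Then there is $L\ge1$ such that $\rank M_x=d$ whenever
$|x|\ge L$.
\end{lemma}
\proof
The rank is always at least $d$.  The exterior powers
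$\bigwedge^{d+1}M_x$ form a semigroup of nilpotent matrices.  By
Levitzki's theorem \cite{rr}, such a semigroup is simultaneously
strictly triangularizable.  Hence $\bigwedge^{d+1}M_x=0$ for all
sufficiently long $x$.
\qed

\begin{lemma}\label{inherit}
If some representation of a source $p$ is positively separated of
width $d'$, then $p$ is positively separated of some width $d$ with
$1\le d\le d'$.
\end{lemma}
\proof
Suppose the $M_y$ are block triangular with diagonal blocks $M_y'$ and
$M_y''$.  It suffices to show that both families of blocks are
positively separated.  Positivity and (\ref{gap}) pass to any subset
of the eigenvalues, so the only issue is the number $\nu$ of nonzero
eigenvalues.  For $|x|\ge L$,
\[
 d'=\nu(M_x')+\nu(M_x'')\le\rank M_x'+\rank M_x''\le\rank M_x=d' .
\]
So each block has $\nu$ equal to its rank, and the two ranks sum to
$d'$.  Neither rank can increase when $x$ is extended on either side,
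and therefore neither changes.  Thus
$\rank M_x'=\rank M_{xz}'=\rank M_z'$ for $|x|,|z|\ge L$.  Since
$\nu(M_x')=\nu(M'_{x^L})$, the number $\nu(M_x')$ is the same for all
nonempty $x$, and so is $\nu(M_x'')$.  Finally, $d=0$ would make $p$
vanish on all long strings, by lemma~\ref{rank}.
\qed

A model is judged by its cross entropy on test data.  We say that a
source $q$ {\em attains} a stationary source $p$ if its cross entropy
rate reaches the entropy rate of $p$, that is, if
\[
 \liminf_{T\to\infty}\frac1T\sum_{|x|=T}p(x)\log\frac{p(x)}{q(x)}=0 .
\]
This certainly holds if $p\asymp q$.  For hidden Markov models, a
standard subadditivity argument shows that it requires an exact
representation.

\begin{lemma}\label{attain}
If a hidden Markov model with matrices $N_y$ attains a stationary
source $p$, then $p(x)=\pi N_x\one$ for some stationary distribution
$\pi$ of $\sum_yN_y$.
\end{lemma}
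\proof
Let $q$ be the output of the model, let $S$ be its number of states,
and let $q_0$ be its output from a uniform initial state.  Let
$\beta(x)$ be the largest row sum of $N_x$.  Then
$q\le\beta\le Sq_0$ and $\beta(xz)\le\beta(x)\beta(z)$.  Put
\[
  I_T=\sum_{|x|=T}p(x)\log\frac{p(x)}{\beta(x)}\ \in[-\log S,\infty].
\]
Block entropy is subadditive, so $I_T$ is superadditive.  Hence
$\sup I_T/T=\lim I_T/T\le0$.  It follows that
$\sum_{|x|=T}p(x)\log(p(x)/q_0(x))\le\log S$ for every $T$.  The
likelihood ratios are therefore uniformly integrable, and $p$ is
absolutely continuous with respect to $q_0$ on infinite sequences.

Let $q_1,\dots,q_J$ be the stationary outputs of the recurrent classes
of the model.  Almost surely under $q_0$, there is a $j\ge1$ such that
every string $x$ occurs with limiting frequency $q_j(x)$.  The same
then holds under $p$.  The expected frequency of $x$ under $p$ is
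$p(x)$, so $p$ is a mixture of $q_1,\dots,q_J$.
\qed

\section{Non-Emitting Paths}\label{paths}

Here we recall the model and rewrite it as a sum over paths in a
strip.  We allow unnormalized weights, and show that they can be
normalized afterwards.

A {\em hierarchical non-emitting model} $\phi$ of order $n$, or simply
a {\em hierarchical model}, has the strings of length at most $n+1$ as
its states \cite{rt}.  From the state $w$ it moves silently to $w^-$
with probability $1-\lambda(w)$.  With probability
$\lambda(w)\delta(y|w)$ it emits $y$ and moves to $wy$.  Each
$\delta(\cdot|w)$ is a distribution on $A$.  We require
$\lambda(\epsilon)=1$, and $\lambda(w)=0$ when $|w|=n+1$.  The model
is {\em interior} if $0<\lambda(w)<1$ for $1\le|w|\le n$ and
$\delta(y|w)>0$ for all $y$ and all $|w|\le n$.

Let $N_y(w,w')$ be the probability that, from $w$, the next symbol
emitted is $y$ and the emitting transition ends in $w'$.  These
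matrices form a hidden Markov model.  We write $p_\phi(\cdot|w)$ for
its output from $w$, and $p_\phi=p_\phi(\cdot|\epsilon)$.  An interior
model can fall to $\epsilon$ from any state and then climb to any
nonempty state.  It therefore has a single recurrent class and a
unique {\em stationary law} $\bar p_\phi$.  The {\em return function}
$r_\phi(x)$ is the total probability of the paths from $\epsilon$ to
$\epsilon$ that emit $x$.

These three functions agree up to bounded factors.

\begin{lemma}\label{compare}
If $\phi$ is interior, then $\bar p_\phi\asymp p_\phi\asymp r_\phi$.
\end{lemma}
\proof
Every state falls silently to $\epsilon$ with probability at least
some $\kappa>0$.  So $\kappa p_\phi\le r_\phi\le p_\phi$ and
$p_\phi(\cdot|w)\ge\kappa p_\phi$.  Now let $|u|=n+1$.  Just after
emitting $u$, the model is in a nonempty suffix of $u$, wherever it
began.  Each such suffix has positive probability when it begins at
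$\epsilon$.  So every row of $N_u$ is at most a constant times the row
of $\epsilon$.  This gives $p_\phi(x|w)\le Cp_\phi(x)$ for $|x|>n$,
and the finitely many shorter strings have $p_\phi(x)>0$.  Finally,
$\bar p_\phi$ is a mixture of the $p_\phi(\cdot|w)$.
\qed

A {\em network} with {\em floor} $m\ge0$ and {\em height} $h\ge1$
consists of real weights $g(w)$ for $|w|=m$, and $\up(w),\dn(w)$ for
$m<|w|\le m+h$.  It is {\em positive} if all its weights are.  Over a
string $x$ the network defines a lattice, whose vertices are the pairs
$(s,t)$ with $0\le s\le t\le|x|$ and $m\le t-s\le m+h$.  The vertex
$(s,t)$ stands for the context $x(s,t]$.  It lies at {\em level}
$t-s-m$ in {\em column} $s+t$.  The edges and their weights are
\[
\begin{array}{ll}
 (s,t-1)\to(s,t) & \mbox{with weight } \up(x(s,t]),\\[2pt]
 (s,t)\to(s+1,t) & \mbox{with weight } \dn(x(s,t]).
\end{array}
\]
Each edge advances one column and changes the level by one.  The
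weight of a path is the product of its edge weights.  For $|x|\ge m$,
the {\em return function} $r(x)$ of the network is $g(x(0,m])$ times
the total weight of the paths from $(0,m)$ to $(|x|-m,|x|)$.  The
lattice over a sequence $\omega\in A^\ZZ$ is defined in the same way,
with $s,t\in\ZZ$.

A hierarchical model of order $n$ is thus a network with floor $0$,
height $n+1$, $g=1$, $\up(wy)=\lambda(w)\delta(y|w)$ and
$\dn(w)=1-\lambda(w)$.  The usual Perron--Frobenius normalization goes
the other way.

\begin{lemma}\label{normalize}
Let $r$ be the return function of a positive network with floor $0$
and height $n+1$.  Then $r(x)=g(\epsilon)\rho^{|x|}r_\phi(x)$ for some
$\rho>0$ and some interior model $\phi$ of order $n$.
\end{lemma}
\proof
Index two matrices by the strings of length at most $n+1$, with
nonzero entries $D(w,w^-)=\dn(w)$ and $U(w,wy)=\up(wy)$.  Since $D$ is
nilpotent, $W=(I-D)^{-1}U$ is nonnegative.  Its column $\epsilon$ is
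zero, its row $\epsilon$ is nonzero, and it is irreducible on the
nonempty strings.  So $W\xi=\rho\xi$ for some $\rho>0$ and some
strictly positive $\xi$.  Equivalently, $\xi=D\xi+\rho^{-1}U\xi$.
Hence
\[
 1-\lambda(w)=\frac{\dn(w)\xi(w^-)}{\xi(w)},\qquad
 \lambda(w)\delta(y|w)=\frac{\up(wy)\xi(wy)}{\rho\,\xi(w)}
\]
define an interior model.  The factors $\xi$ cancel along any path
from $\epsilon$ to $\epsilon$.
\qed

\section{Spectra}\label{spectra}

We now show that the spectral condition is necessary.  The idea is to
cut the lattice along its columns, so that the transfer matrices
become tridiagonal.

A matrix is {\em totally nonnegative} or {\em totally positive} if all
its minors are nonnegative or positive, respectively.  It is
{\em oscillatory} if it is totally nonnegative and invertible, and its
entries just above and just below the diagonal are positive.  We use
three results of Gantmacher and Krein \cite{gk,fj}.
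\begin{enumerate}
\item A square totally nonnegative matrix has real nonnegative
eigenvalues.
\item A product of $d$ or more oscillatory $d\times d$ matrices is
totally positive.
\item An oscillatory matrix has distinct positive eigenvalues, and the
eigenvalues of the submatrix without its first row and column strictly
interlace them.
\end{enumerate}

For products drawn from a finite set, the eigenvalue gaps are uniform.

\begin{lemma}\label{birkhoff}
For any finite set of oscillatory $d\times d$ matrices there is
$\theta<1$ such that every product of $T\ge1$ of them has positive
eigenvalues with $\mu_{i+1}\le\theta^T\mu_i$.
\end{lemma}
\proof
Such a product $Y$ is invertible and totally nonnegative, so its
eigenvalues are positive.  Write $Y^d$ as a product of $T$ totally
positive blocks, each with $d$ factors.  The exterior powers of these
blocks have positive entries.  Birkhoff's contraction coefficient is
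continuous, submultiplicative and less than one on matrices with
positive entries, and it bounds the ratio of the second largest to the
largest eigenvalue modulus \cite{birkhoff,hopf}.  Let $\tau<1$ bound
the coefficients of all exterior powers of all possible blocks.
Applied to $\bigwedge^iY^d$, this gives
$(\mu_{i+1}/\mu_i)^d\le\tau^T$.
\qed

Consider a network with floor $m$ and height $h$, and put
$d=\lceil h/2\rceil$.  {\em Slice $t$} of its lattice over $\omega$ is
the column $2t+m+1$.  It consists of the $d$ vertices
$(t-i,t+m+1+i)$, $0\le i<d$, at the odd levels.  Let $B(\omega)$ be
the $d\times d$ matrix of total path weights from slice $0$ to slice
$1$.  It is tridiagonal and depends on finitely many symbols of
$\omega$.  The matrix from slice $t$ to slice $t+1$ is
$B(\sigma^t\omega)$.

\begin{lemma}\label{slice}
If the weights are nonnegative, then $B(\omega)$ is totally
nonnegative.  If they are positive, then it is oscillatory.
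\end{lemma}
\proof
The matrix is a product of two nonnegative bidiagonal matrices, one
for each step, and so it is totally nonnegative.  Suppose the weights
are positive.  The entries next to the diagonal are the weights of two
up steps or two down steps, which are positive.  In the Cauchy--Binet
expansion of the determinant, the term for the intermediate levels
$0,2,\dots,2d-2$ is the product of two triangular determinants with
positive diagonals.
\qed

These two lemmas determine the spectrum of any source that a
hierarchical model can predict optimally.

\begin{theorem}\label{necessary}
Suppose that a hierarchical model $\phi$ of order $n$, with any
initial distribution, attains a stationary source $p$.  Then $p$ has
finite rank.  In its minimal representation, every $M_x$ with
$x\ne\epsilon$ has at most $\lfloor n/2\rfloor+1$ nonzero eigenvalues,
and all of them are positive.  If $\phi$ is interior, then
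$p=\bar p_\phi$ and $p$ is positively separated.
\end{theorem}
\proof
Let $|x|=T\ge1$ and let $\omega$ be the periodic sequence that repeats
$x=\omega(0,T]$.  Fix $j\ge1$.  Consider the two-way infinite paths
over $\omega$ that are invariant under translation by $(jT,jT)$, and
add up the weights of one period of each.  Each path crosses slice $0$
once, so the sum is the trace of the $j$th power of
$B(\omega)\cdots B(\sigma^{T-1}\omega)$.

Each path also has exactly one edge that emits $\omega_0$.  Cutting
just after that edge gives a closed walk of the model that emits
$x^j$.  Every closed walk counted by $\tr N_x^j$ arises once in this
way, because repeating the walk shows that its initial state is a
suffix of a power of $x$.  Therefore
\[
 \tr N_x^j=\tr\bigl(B(\omega)\cdots B(\sigma^{T-1}\omega)\bigr)^j
 \qquad(j\ge1),
\]
and the two matrices have the same nonzero eigenvalues.  The matrices
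$B$ have dimension $\lfloor n/2\rfloor+1$.  By lemma~\ref{slice} the
nonzero eigenvalues are positive.  When $\phi$ is interior,
lemmas~\ref{birkhoff} and~\ref{slice} show that $(N_y)$ is positively
separated.

By lemma~\ref{attain}, the $N_y$ represent $p$ with a stationary
initial distribution.  The first claim follows by passing to the
minimal representation.  The second follows from the uniqueness of the
stationary law and lemma~\ref{inherit}.
\qed

\section{Determinants}\label{determinants}

The converse requires a way to build models.  In this section we
recognize return functions by their determinants, and then show how to
lower the floor of a network to zero.

Let $r$ be a real function on the strings of length at least $m$.  For
a string $w$ of length $\ell\ge m+2j-2$, put
\[
  \Delta_j(w)=\det\bigl[\,r(w(a,\ell-b])\,\bigr]_{a,b=0}^{j-1},
  \qquad\Delta_0=1 .
\]
Row $a$ removes $a$ symbols on the left, and column $b$ removes $b$
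symbols on the right.  We call $r$ a {\em Stieltjes function of type
$(m,d)$}, for $d\ge1$, if $\Delta_1,\dots,\Delta_d$ are positive and
$\Delta_{d+1}$ is zero, wherever they are defined.  The determinant
$\Delta_j(w)$ is {\em initial} if $\ell-m$ is $2j-2$ or $2j-1$.  Each
string of length at least $m$ has exactly one initial determinant.

On a one-symbol alphabet the $\Delta_j$ are Hankel determinants, and
the next lemma is the terminating case of Stieltjes' theorem
\cite{stieltjes} in the path form due to Flajolet \cite{flajolet}.  Di
Francesco and Kedem \cite{dk} use the same determinants, with paths
whose weights vary in time, to solve the $T$-system.  We need the
weights to be functions of the context alone, so we include a proof.

\begin{lemma}\label{stieltjes}
The following are equivalent.
\begin{enumerate}
\item[(i)] $r$ is the return function of a positive network with floor
$m$ and height $2d-1$.
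\item[(ii)] $r$ is a Stieltjes function of type $(m,d)$.
\item[(iii)] $\Delta_{d+1}=0$ wherever it is defined, and the initial
determinants $\Delta_j(w)$ with $j\le d$ are positive.
\end{enumerate}
\end{lemma}
\proof
First take any network with floor $m$ and height $2d-1$, with real
weights.  Apart from the factor $g(w(a,a+m])$, entry $(a,b)$ of
$\Delta_j(w)$ is the weight of the paths from $(a,a+m)$ to
$(\ell-b-m,\ell-b)$.  These vertices are all at level $0$, and no
start vertex lies to the right of an end vertex.  Disjoint paths
cannot cross, because the levels in a column all have the same parity.
So in a family of $j$ vertex-disjoint paths, start $a$ is joined to
end $a$, and the paths are nested.  By the
Lindstr\"om--Gessel--Viennot lemma \cite{lindstrom,gv}, $\Delta_j(w)$
is $\prod_{a<j}g(w(a,a+m])$ times the total weight of these families.

In the column of the last start vertex, the paths occupy $j$ distinct
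even levels.  There are only $d$ even levels, so $\Delta_{d+1}=0$.
For $j\le d$ a family exists.  Path $a$ climbs to level $2(j-1-a)$,
alternates up and down steps until the column of the first end vertex,
and then descends.  This proves that (i) implies (ii), and (ii)
plainly implies (iii).

When $\Delta_j(w)$ is initial, this is the only family.  Indeed, in the
middle column the paths can occupy distinct levels only if each has
climbed at every step.  The outermost path then passes through
$(0,\ell)$.  So for $\ell>m$ the initial determinant is $\dn(w)$ times
a product of up weights and of weights of strings shorter than $w$.

Now assume (iii).  We build a network with return function $\hat r$.
Set all up weights to $1$, and set $g(w)=r(w)>0$ for $|w|=m$.  Choose
$\dn(w)$ for $m<|w|<m+2d$ in order of increasing length, assuming that
the earlier choices were positive.  The value $\hat r(w)$ involves
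only the weights of substrings of $w$.  It is an affine function of
$\dn(w)$ with positive slope, since exactly one path passes through
$(0,|w|)$.  Choose $\dn(w)$ so that $\hat r(w)=r(w)$.  The two
functions now have the same initial determinant at $w$, and so
$\dn(w)>0$ by the previous paragraph.

For $\ell=|w|\ge m+2d$ we show $\hat r(w)=r(w)$ by induction on
$\ell$.  Both functions satisfy $\Delta_{d+1}(w)=0$, and their matrices
agree except possibly in entry $(0,0)$.  The cofactor of that entry is
$\Delta_d(w(1,\ell-1])$, which is positive for $\hat r$.  So that
entry agrees too.
\qed

The construction in the next section will give a network with a high
floor, because it must inspect many symbols before it can assign a
weight.  An interior model must instead be able to forget everything.
We can lower the floor by one at the cost of one more mode, which
decays so quickly that it changes $r$ by only a bounded factor.

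\begin{lemma}\label{lower}
If $r$ is a Stieltjes function of type $(m,d)$ with $m\ge1$, then
there is a Stieltjes function $r'$ of type $(m-1,d+1)$ with
$r'\asymp r$.
\end{lemma}
\proof
For constants $K,\eta>0$ define
\[
 r'(w)=\begin{cases}
  K & \mbox{if } |w|=m-1,\\
  r(w)+\eta\,r'(w^-) & \mbox{if } |w|\ge m .
 \end{cases}
\]
Write $\Delta'_j$ for the determinants of $r'$.  We check condition
(iii) of lemma~\ref{stieltjes}.  The basic operation is to subtract
$\eta$ times row $a+1$ from row $a$, for $a=0,\dots,j-2$ in turn.  It
replaces $r'$ by $r$ in every row but the last.

Consider $\Delta'_{d+2}(w)$, where $\ell=|w|\ge m+2d+1$.  After the
operation, the first $d+1$ rows form the matrix $[r(w(a,\ell-b])]$
with $0\le a\le d$ and $0\le b\le d+1$.  Its columns $1,\dots,d$ are
independent because $\Delta_d(w(0,\ell-1])>0$.  Its columns $0$ and
$d+1$ lie in their span because
$\Delta_{d+1}(w)=\Delta_{d+1}(w(0,\ell-1])=0$.  These $d+1$ rows thus
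have rank $d$, and $\Delta'_{d+2}(w)=0$.

There are finitely many initial determinants $\Delta'_j(w)$ with
$j\le d+1$, and each is a polynomial in $K$ and $\eta$.  They are of
three kinds.
\begin{enumerate}
\item $\ell=m+2j-3$ with $j\le d+1$.  At $\eta=0$, the constant $K$
appears only in the last entry.  The determinant is then
$K\Delta_{j-1}(w)$ plus a term independent of $K$.
\item $\ell=m+2j-2$ with $j\le d$.  At $\eta=0$ the determinant is
$\Delta_j(w)>0$.
\item $\ell=m+2d$ with $j=d+1$.  Apply the operation, and split the
last row by the definition of $r'$.  This gives
\[
 \Delta'_{d+1}(w)=\Delta_{d+1}(w)+\eta\,\Gamma_w(K,\eta)
   =\eta\,\Gamma_w(K,\eta),
\]
where $\Gamma_w$ is the determinant with rows $r(w(a,\ell-b])$ for
$a<d$ and last row $r'(w(d+1,\ell-b])$.  As in the first case,
$\Gamma_w(K,0)$ is $K\Delta_d(w)$ plus a term independent of $K$.
\end{enumerate}
Choose $K$ so large that, at $\eta=0$, the determinants of the first
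kind and all the $\Gamma_w$ are positive.  Then all three kinds are
positive for every sufficiently small $\eta>0$.

It remains to compare $r'$ with $r$.  In a positive network for $r$,
any path for $w^-$ becomes a path for $w$ when we put one up step and
one down step in front of it.  So $r(w^-)\le Cr(w)$ for $|w|>m$, with
a constant $C$.  Take $\eta\le1/(2C)$ and put
$K'=K/\min_{|u|=m}r(u)$.  For $\ell\ge m$,
\[
 r(w)\le r'(w)=\sum_{a=0}^{\ell-m}\eta^ar(w(a,\ell])+\eta^{\ell-m+1}K
 \le(2+\eta K')\,r(w).
\]
This proves $r'\asymp r$.
\qed

A bounded factor disappears when we pass to the stationary law.  So an
approximation within a bounded factor already gives an exact model.

\begin{lemma}\label{exact}
Let $p$ be a stationary source with $p\asymp r$ for a Stieltjes
function $r$ of type $(m,d)$.  Then $p=\bar p_\phi$ for an interior
model $\phi$ of order $2(m+d)-2$.
\end{lemma}
\proof
Apply lemma~\ref{lower} $m$ times to obtain a Stieltjes function $r'$
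of type $(0,m+d)$.  We have $p\asymp r'$ on long strings, and hence on
all strings, since $p$ is positive on prefixes of long strings.
Lemmas~\ref{stieltjes}, \ref{normalize} and~\ref{compare} give an
interior model of the stated order with
$p(x)\asymp\rho^{|x|}p_\phi(x)$.  Summing over the strings of each
length shows that $\rho=1$.  So $p_\phi$ attains $p$, and
$p=\bar p_\phi$ by theorem~\ref{necessary}.
\qed

\section{Realization}\label{realization}

It remains to find a Stieltjes function comparable to a given
positively separated source.  We first replace the matrices of the
source by invertible ones.  We then make these diagonal and slowly
varying, so that the determinants of the previous section can be
estimated by Vandermonde determinants.

A function on $A^\ZZ$ is {\em local} if it depends on finitely many
coordinates.  A {\em local cocycle} is a local function $G$ whose
values are invertible real $d\times d$ matrices.  We write
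\[
 G^{(T)}(\omega)=G(\omega)G(\sigma\omega)\cdots G(\sigma^{T-1}\omega),
 \qquad G^{(0)}=I .
\]
The cocycle is {\em positively separated} if there is $\theta<1$ such
that, whenever $T\ge1$ and $\sigma^T\omega=\omega$, the eigenvalues of
$G^{(T)}(\omega)$ are positive and satisfy
$\mu_{i+1}\le\theta^T\mu_i$.

\begin{lemma}\label{cocycle}
If a stationary source $p$ is positively separated, then there is a
positively separated local cocycle $G$ with
$\|G^{(T)}(\omega)\|\asymp p(\omega(0,T])$, uniformly in $\omega$
and $T$.
\end{lemma}
\proof
Take the minimal representation, of width $d\ge1$.  Choose strings
$u_i$ and $v_j$ so that the $\pi M_{u_i}$ and the $M_{v_j}f$ are
bases.  By stationarity,
$0\le\pi M_{u_i}M_xM_{v_j}f=p(u_ixv_j)\le p(x)$.  Since also
$M_x\ne0$ and $p(x)=\pi M_xf$, we get $\|M_x\|\asymp p(x)$.

Take $L$ from lemma~\ref{rank}, and let $V(\omega)$ be the row space
of $M_{\omega(-L,0]}$.  It has dimension $d$.  The matrix
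$M_{\omega_1}$ maps it onto the row space of $M_{\omega(-L,1]}$, which
has dimension $d$ and is contained in $V(\sigma\omega)$.  So
$M_{\omega_1}$ is an isomorphism from $V(\omega)$ to
$V(\sigma\omega)$.  Choose a basis of $V(\omega)$ that depends only on
$\omega(-L,0]$, and let $G(\omega)$ be the matrix of this isomorphism.

Put $x=\omega(0,T]$.  Then $G^{(T)}(\omega)$ represents the
restriction of $M_x$ to $V(\omega)$, so
$\|G^{(T)}(\omega)\|\le C\|M_x\|$.  For $T\ge L$, the first $L$
factors of $M_x$ map the whole space into $V(\sigma^L\omega)$, so
\[
 \|M_x\|\le C\|G^{(T-L)}(\sigma^L\omega)\|\le C'\|G^{(T)}(\omega)\| .
\]
The last step holds because $G$ takes finitely many values, all
invertible.  There are only finitely many cases with $T<L$.  Finally,
if $\sigma^T\omega=\omega$, then $M_x$ maps $V(\omega)$ invertibly
onto itself.  The eigenvalues of $G^{(T)}(\omega)$ are then the $d$
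nonzero eigenvalues of $M_x$.
\qed

We now quote the theorem of Kassel and Potrie
\cite[Theorem 3.1 and Remark 2.3]{kp}, which builds on work of Bochi
and Gourmelon \cite{bg}.  Let $G$ be a local cocycle and
$1\le i<d$.  Suppose there is $\theta<1$ such that the eigenvalues of
$G^{(T)}(\omega)$, ordered by modulus, satisfy
$|\mu_{i+1}|\le\theta^T|\mu_i|$ whenever $\sigma^T\omega=\omega$.
Then $G$ has a {\em dominated splitting} of index $i$.  This is a
continuous, $G$-invariant decomposition
$\RR^d=F_i(\omega)\oplus S_i(\omega)$ with $\dim F_i=i$, together with
constants $C$ and $\zeta<1$, such that
\begin{equation}\label{dominated}
 \|z'G^{(T)}(\omega)\|\le C\zeta^T\|zG^{(T)}(\omega)\|
\end{equation}
for all $T\ge0$ and all unit vectors $z\in F_i(\omega)$,
$z'\in S_i(\omega)$.  Their statement is for cocycles that depend on
one coordinate of a subshift of finite type and act on columns.  Ours
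takes that form after recoding by overlapping blocks and transposing.

Dominated splittings of different indices are nested
\cite[Appendix B]{bdv}.  So if $G$ is positively separated, then
$\RR^d$ is the direct sum of the continuous invariant lines
$E_i=F_i\cap S_{i-1}$, where $F_d=S_0=\RR^d$.  Inequality
(\ref{dominated}) holds for unit vectors $z\in E_i$ and
$z'\in E_{i+1}$.

These lines depend in general on infinitely many symbols.  The next
lemma uses them only to establish strict inequalities, which survive
when two boundary vectors are replaced by local approximations.  The
cocycle itself is never approximated.

\begin{lemma}\label{boundary}
Let $G$ be a positively separated local cocycle of dimension $d$.
There are an integer $R\ge1$, a row vector $u(\omega)$ and a column
vector $v(\omega)$, with $G,u,v$ depending only on $\omega(-R,R]$,
such that
\begin{equation}\label{defr}
 r(\omega(0,\ell])=
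 u(\sigma^R\omega)\,G^{(\ell-2R)}(\sigma^R\omega)\,v(\sigma^{\ell-R}\omega)
 \qquad(\ell\ge2R)
\end{equation}
defines a Stieltjes function of type $(2R,d)$.  Moreover,
$r(\omega(0,\ell])\asymp\|G^{(\ell)}(\omega)\|$.
\end{lemma}
\proof
The space $A^\ZZ$ is compact and totally disconnected, so each line
$E_i(\omega)$ has a continuous unit generator $e_i(\omega)$.  Then
\[
  e_i(\omega)G(\omega)=\alpha_i(\omega)\,e_i(\sigma\omega)
\]
for continuous nonvanishing functions $\alpha_i$.  We proceed in four
steps.

{\em Signs.}  The sign of $\alpha_i$ is continuous and therefore
local.  We may regard it as a label on the edges of a de Bruijn graph.
A closed walk in that graph corresponds to a periodic sequence.  The
product of $\alpha_i$ around it is an eigenvalue of the matrix
$G^{(T)}$ for that period, and so it is positive.  As the graph is
strongly connected, the sign of a walk from a fixed base vertex
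depends only on its last vertex.  Multiplying $e_i$ by this sign, we
may assume that $\alpha_i>0$ everywhere.

{\em Averaging.}  For an integer $J$, put
\[
 \chi_i=\frac1J\sum_{j=0}^{J-1}\sum_{l=0}^{j-1}\log\alpha_i\circ\sigma^l
\]
and replace $e_i$ by $\exp(-\chi_i)e_i$.  This replaces $\alpha_i$ by
\[
 \alpha_i\exp(\chi_i\circ\sigma-\chi_i)
  =\Bigl(\prod_{j=0}^{J-1}\alpha_i\circ\sigma^j\Bigr)^{1/J}.
\]
We keep the names $e_i$ and $\alpha_i$.  The new $\alpha_i$ take
values in a compact subinterval of $(0,\infty)$ that does not depend
on $J$.  They satisfy $\alpha_i\circ\sigma=\alpha_i+O(1/J)$ uniformly.
By (\ref{dominated}), they also satisfy
$\alpha_{i+1}\le\zeta^{1/2}\alpha_i$ once $J$ is large.

{\em Boundary vectors.}  Given continuous $u$ and $v$, define
$d\times d$ matrices $P(\omega)$ and $Q(\omega)$ by
\begin{align*}
 u(\sigma^{-a}\omega)\,G^{(a)}(\sigma^{-a}\omega)
   &=\sum_iP_{a,i}(\omega)\,e_i(\omega),\\
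 e_i(\omega)\,G^{(b)}(\omega)\,v(\sigma^b\omega)&=Q_{b,i}(\omega),
\end{align*}
for $0\le a,b<d$ and $1\le i\le d$.  We want the following property.
\begin{quote}
$(*)$\quad For every $\omega$ and $1\le j\le d$, every $j\times j$
minor in the first $j$ rows of $P(\omega)$ or of $Q(\omega)$ is
nonzero and has sign $(-1)^{j(j-1)/2}$.
\end{quote}
First take $u=\sum_ie_i$, and define $v$ by $e_iv=1$ for all $i$.
Then
\[
 P_{a,i}=\prod_{l=1}^{a}\alpha_i\circ\sigma^{-l}=\alpha_i^a+O(1/J),
 \qquad
 Q_{b,i}=\prod_{l=0}^{b-1}\alpha_i\circ\sigma^{l}=\alpha_i^b+O(1/J).
\]
The minor in $(*)$ with column set $H$ is within $O(1/J)$ of the
Vandermonde determinant $\prod(\alpha_{i'}-\alpha_i)$, taken over
$i<i'$ in $H$.  That product has the required sign, and its modulus
has a positive lower bound independent of $\omega$ and of large $J$.
So we can fix $J$ such that $(*)$ holds.

By compactness, $(*)$ persists under uniformly small changes of $u$
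and $v$.  Continuous functions on $A^\ZZ$ are uniform limits of local
functions.  We may therefore take $u$ and $v$ local, and choose $R$ so
that $G,u,v$ depend only on $\omega(-R,R]$.  The right side of
(\ref{defr}) then depends only on $\omega(0,\ell]$.

{\em Determinants.}  Let $w=\omega(0,\ell]$ with $\ell\ge2R+2j-2$.
Put $s=R+j-1$ and $t=\ell-R-j+1$, so that $s\le t$.  Reverse the order
of both the rows and the columns in $\Delta_j(w)$.  Entry $(a,b)$
becomes
\[
 \bigl[u(\sigma^{s-a}\omega)G^{(a)}(\sigma^{s-a}\omega)\bigr]\;
 G^{(t-s)}(\sigma^s\omega)\;
 \bigl[G^{(b)}(\sigma^t\omega)v(\sigma^{t+b}\omega)\bigr].
\]
This matrix factors through $\RR^d$, so $\Delta_{d+1}(w)=0$.  For
$j\le d$ the entry equals
\[
 \sum_{i=1}^dP_{a,i}(\sigma^s\omega)\,\Lambda_i\,Q_{b,i}(\sigma^t\omega),
 \qquad
 \Lambda_i=\prod_{l=s}^{t-1}\alpha_i(\sigma^l\omega)>0 .
\]
By the Cauchy--Binet formula, $\Delta_j(w)$ is a sum over the
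$j$-element sets $H\subseteq\{1,\dots,d\}$.  The term for $H$ is
$\prod_{i\in H}\Lambda_i$ times two minors, which have the same sign
by $(*)$.  Hence $\Delta_j(w)>0$.

For $j=1$, the coefficients $P_{0,i}$ and $Q_{0,i}$ are positive and
continuous, so $r(w)\asymp\max_i\Lambda_i$.  The basis $(e_i)$ is
continuous on a compact space, so
$\max_i\Lambda_i\asymp\|G^{(\ell-2R)}(\sigma^R\omega)\|$.  Restoring
the $R$ invertible factors at each end changes this norm by a bounded
factor.
\qed

We can now characterize the sources of interior models.

\begin{theorem}\label{main}
For a stationary source $p$ on a finite alphabet, the following are
equivalent.
\begin{enumerate}
\item[(a)] $p$ is the stationary law of an interior hierarchical
non-emitting model of some finite order.
\item[(b)] $p\asymp p_\phi$ for some interior model $\phi$.  That is,
the code lengths $-\log p(x)$ and $-\log p_\phi(x)$ are finite and
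differ by a bounded amount over all strings.
\item[(c)] Some interior model attains $p$.
\item[(d)] $p$ has finite rank, and its minimal representation is
positively separated.
\end{enumerate}
\end{theorem}
\proof
Lemma~\ref{compare} shows that (a) implies (b), and (b) implies (c) by
definition.  Theorem~\ref{necessary} shows that (c) implies (d).
Given (d), lemmas~\ref{cocycle} and~\ref{boundary} provide a Stieltjes
function $r\asymp p$, and lemma~\ref{exact} gives (a).
\qed

Condition (d) is unchanged when the matrices are transposed.  So the
time reversal of the stationary law of an interior model is again the
stationary law of an interior model.

The same lemmas give a converse to lemma~\ref{birkhoff}.  Up to a
local change of basis, oscillatory matrices are the only way to obtain
positive and uniformly separated eigenvalues.  For a finite family of
invertible matrices $M_y$, take $G(\omega)=M_{\omega_1}$ below.

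\begin{theorem}\label{converse}
A local cocycle $G$ on $A^\ZZ$ is positively separated if and only if
there is a local function $\Phi$, with invertible values, such that
$\Phi(\omega)^{-1}G(\omega)\Phi(\sigma\omega)$ is tridiagonal and
oscillatory for every $\omega$.
\end{theorem}
\proof
Such a change of basis preserves the eigenvalues at periodic
sequences, so the condition is sufficient by lemma~\ref{birkhoff}.

For necessity, take $r$ from lemma~\ref{boundary} and put $m=2R$.  By
lemma~\ref{stieltjes}, $r$ comes from a positive network of height
$2d-1$.  Its slice matrix $B$ is $d\times d$, tridiagonal and
oscillatory, by lemma~\ref{slice}.  For $k=0,1$ put
\[
 Z_k(\omega)=\bigl[\,r(\omega(-a,m+1+k+b])\,\bigr]_{a,b=0}^{d-1}.
\]
We factor this matrix in two ways.  First, cut each path at slices $0$
and $k$.  Second, use (\ref{defr}) and cut the product of the $G$'s at
positions $R$ and $R+k$.  This gives
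\[
 Z_k(\omega)=X_1(\omega)\,B^{(k)}(\omega)\,Y_1(\sigma^k\omega)
   =X_2(\omega)\,G^{(k)}(\sigma^R\omega)\,Y_2(\sigma^k\omega),
\]
where $X_1,Y_1,X_2,Y_2$ are local $d\times d$ matrix functions that do
not depend on $k$.  They are invertible, because $\det Z_0$ is a value
of $\Delta_d$.  The case $k=0$ shows that $X_2^{-1}X_1=Y_2Y_1^{-1}$.
Call this matrix $\Psi$.  The case $k=1$ shows that
$B(\omega)=\Psi(\omega)^{-1}G(\sigma^R\omega)\Psi(\sigma\omega)$.
Take $\Phi=\Psi\circ\sigma^{-R}$.
\qed

\section{Hidden Markov Sources}\label{hmm}

Here we apply these results to familiar sources.  Let $\Pi$ be an
irreducible stochastic $d\times d$ matrix with stationary distribution
$\pi$.  Let $O_y$ be the diagonal matrix that lists the probability of
emitting $y$ in each state.  The stationary output is
$p(x)=\pi M_x\one$ with $M_y=\Pi O_y$.

When $\Pi$ is oscillatory, we can name the order of the model.  This
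case includes every irreducible birth and death chain whose holding
probabilities exceed $1/2$.  It also includes every irreducible finite
birth and death process in continuous time, observed at regular
intervals \cite{km}.

\begin{theorem}\label{birthdeath}
If $\Pi$ is oscillatory and all emission probabilities are positive,
then $p$ is the stationary law of an interior model of order $2d-2$.
If in addition $p$ has rank $d$, then no hierarchical model of smaller
order attains $p$.
\end{theorem}
\proof
Put $r(x)=(M_x)_{1,1}$.  Each $M_y$ is oscillatory, so $r$ is positive
and every product of $d$ of the $M_y$ has positive entries.  For
$|x|\ge2d$ the entries of $M_x$ are therefore within a fixed factor of
one another.  Hence $r\asymp p$.  By lemma~\ref{exact}, it suffices to
show that $r$ is a Stieltjes function of type $(0,d)$.

Let $z=(1,0,\dots,0)$ and $\ell=|w|$.  With rows and columns reversed,
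the matrix of $\Delta_j(w)$ is $X\,M_{w(j-1,\ell-j+1]}\,Y$.  Here row
$a$ of $X$ is $zM_{w(j-1-a,j-1]}$, and column $b$ of $Y$ is
$M_{w(\ell-j+1,\ell-j+1+b]}z^\top$.  So $\Delta_{d+1}=0$.

The matrix $X$ is built from the row $z$ by repeatedly multiplying on
the right by some $M_y$ and then placing $z$ on top.  Placing $z$ on
top creates only minors that equal $0$, $1$, or an existing minor.
The matrix $Y$ is built in the transposed way.  By the Cauchy--Binet
formula, $\Delta_j(w)$ is thus a sum of products of minors of the
$M_y$.  Each minor of $M_y$ is a positive multiple of the
corresponding minor of $\Pi$, which is nonnegative.  Whether
$\Delta_j(w)$ is positive is therefore unaffected if we replace every
$O_y$ by the identity.

After that replacement,
$r(w)=(\Pi^{|w|})_{1,1}=\sum_{i=1}^d\kappa_i\mu_i^{|w|}$, where the
$\mu_i$ are the distinct positive eigenvalues of $\Pi$.  The
$\kappa_i$ are the residues of $((tI-\Pi)^{-1})_{1,1}$, and they are
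positive by strict interlacing.  So for $j\le d$ the matrix of
$\Delta_j(w)$ is a positive definite moment matrix.

For the last claim, the $M_y$ form the minimal representation and each
has $d$ nonzero eigenvalues.  Theorem~\ref{necessary} gives
$d\le\lfloor n/2\rfloor+1$.
\qed

\subsection{Two States}

Suppose that $d=2$, that the two states have different positive
emission distributions, and that $\det\Pi\ne0$.  Some $O_y$ is not
scalar.  So $\pi$ and $\pi M_y=\pi O_y$ are independent, as are $\one$
and $M_y\one$, and the representation is minimal.  If $\det\Pi>0$,
then $\Pi$ is oscillatory and an interior model of order $2$ generates
the source.  If $\det\Pi<0$, then $M_y$ has a negative eigenvalue and
no hierarchical model of any order attains the source.  In neither
case is the source Markov, since every $M_x$ has rank two.

\subsection{Three States}

With three states it no longer suffices to inspect the eigenvalues of
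$\Pi$ and of the individual $M_y$.  Let $A=\{1,2,3\}$.  Let the chain
stay in place with probability $1/2$ and move to each other state with
probability $1/4$.  Let state $y$ emit $y$ with probability $1/2$ and
each other symbol with probability $1/4$.  The vectors $\pi O_y$ form
a basis, and so do the vectors $\Pi O_y\one$, so the representation is
minimal.  Both $\Pi$ and $O_y$ are positive definite, so every $M_y$
has positive eigenvalues.  However,
\[
 16^3M_{123}=\begin{pmatrix}41&45&76\\34&41&66\\33&38&66\end{pmatrix}
\]
has characteristic polynomial $t^3-148t^2+547t-512$, whose
discriminant is $-972764$.  Two eigenvalues are not real, and no
hierarchical model attains this source.  If the same three emitting
states are instead arranged in a line, with holding probabilities
above $1/2$, then order $4$ suffices by theorem~\ref{birthdeath}.

\section{Conclusion}\label{conclusion}

The length of the context gives a non-emitting model a hidden memory,
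and for interior hierarchical models theorem~\ref{main} says what that
memory can hold.  It can hold any fixed finite number of modes,
provided that along every periodic text they neither alternate nor
rotate, and decay at uniformly different rates.  A stationary source
of finite rank faces no other obstruction.  A model of order $n$
carries at most $\lfloor n/2\rfloor+1$ such modes, while a Markov
model of any order carries at most one.

Two questions remain.  Our general construction uses compactness and
gives no explicit bound on the order, although
theorem~\ref{birthdeath} gives the exact order for one natural class.
Also, models with zero parameters, such as those whose $\delta$ values
are unsmoothed relative frequencies, are covered only by the necessary
condition of theorem~\ref{necessary} and by the appendix.  We do not
have an exact description of their sources.

\appendix

\section{Perturbation}\label{perturb}

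A hierarchical model that is not interior may generate a source that
is not positively separated.  Here we show, for minimal hidden Markov
models with positive invertible matrices, that such a representation
cannot be stable.  The idea of merging two weakly separated
eigenvalues along a periodic orbit comes from smooth dynamics
\cite{mane,bdp}.

Let $(\pi,(M_y),\one)$ be a stationary hidden Markov model with $d$
states.  An {\em $\eta$-perturbation} of it consists of a context
length $m$ and matrices $M(c,y)$ with positive entries, for $c\in A^m$
and $y\in A$.  We require that $\sum_yM(c,y)$ be stochastic and that
$\|M(c,y)-M_y\|\le\eta$.  The perturbed model uses $M(c,y)$ when the
last $m$ symbols are $c$.  It is an irreducible hidden Markov model on
the pairs $(c,i)$, with matrices $\hat M_y$ and a unique stationary
distribution $\hat\pi$.  Its {\em output} is its stationary output.

Put $\hat G(\omega)=M(\omega(-m,0],\omega_1)$.  If $\omega$ repeats
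$x=\omega(0,T]$, then a closed walk that emits a power of $x$ must
begin in the context $\omega(-m,0]$.  Comparing traces of powers shows
that $\hat M_x$ and $\hat G^{(T)}(\omega)$ have the same nonzero
eigenvalues.

\begin{theorem}
Let $|A|\ge2$.  Let $p$ be the output of a stationary hidden Markov
model that is a minimal representation, and whose matrices are
invertible and have positive entries.
\begin{enumerate}
\item[(i)] If $p$ is positively separated, then for some $\eta>0$ the
output of every $\eta$-perturbation is the stationary law of an
interior model.
\item[(ii)] Otherwise, for every $\eta>0$ there is an
$\eta$-perturbation whose output is attained by no hierarchical model,
interior or not.
\end{enumerate}
\end{theorem}
\proof
(i) Apply theorem~\ref{converse} to $G(\omega)=M_{\omega_1}$.  For
$k=d$ and $k=d+1$, the matrices
$\Phi(\omega)^{-1}G^{(k)}(\omega)\Phi(\sigma^k\omega)$ are totally
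positive and take finitely many values.  For small $\eta$, the
corresponding matrices for $\hat G$ lie in a fixed compact set of
totally positive matrices, whatever the context length.  Let
$\sigma^T\omega=\omega$ and
$Y=\Phi(\omega)^{-1}\hat G^{(T)}(\omega)\Phi(\omega)$.  Both $Y^d$ and
$Y^{d+1}$ are products of $T$ matrices from that set.  So every
eigenvalue $\mu$ of $Y$ has $\mu^d>0$ and $\mu^{d+1}>0$, and hence
$\mu>0$.  The proof of lemma~\ref{birkhoff} gives the uniform gaps.
Thus $(\hat M_y)$ is positively separated, and lemma~\ref{inherit} and
theorem~\ref{main} apply.

(ii) If some $M_x$ has an eigenvalue outside $(0,\infty)$, then by
theorem~\ref{necessary} the unperturbed model will do.  Otherwise, for
every $\gamma>0$ there are a string $x$, of length $T\ge1$, and an
index $i$ with $\mu_{i+1}>e^{-\gamma T}\mu_i$.  We may assume that $x$
is not a power of a shorter string.

Choose a complete flag invariant under $M_x$, with the eigenvalues in
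decreasing order.  Carry it along $x$ by the factors $M_{x_t}$.  At
each position choose an orthonormal basis adapted to the flag, using
the same basis at positions $0$ and $T$.  All $T$ factors are now
triangular.  Multiply the $i$th diagonal entry of each by
$(\mu_{i+1}/\mu_i)^{1/T}$.  This changes each factor by $O(\gamma)$,
with a constant that does not depend on $x$.  The product now has a
triangular $2\times2$ diagonal block with equal diagonal entries.  An
arbitrarily small change of that block makes its eigenvalues nonreal.
Since the factors are invertible, that change can be made by an
arbitrarily small change of the last factor.

Take $m=T$.  The $T$ rotations of $x$ are distinct contexts, and each
is followed by one symbol $y$ in the periodic sequence.  For such a
context $c$, let $M(c,y)$ be the modified factor.  Subtract the
modification from $M(c,y')$ for one other symbol $y'$, and leave all
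remaining matrices unchanged.  For small $\gamma$ this is an
$\eta$-perturbation.  The diagonal block $Y$ of $\hat M_x$ at the
context $x$ has a nonreal eigenvalue.

We must still ensure that this eigenvalue survives in the minimal
representation.  Suppose that the vectors $\hat\pi\hat M_{ux}$ span the
$d$-dimensional block of the context $x$, and that the restrictions of
the vectors $\hat M_v\one$ span it too.  Then every entry of $Y^j$ is
a fixed linear combination of the output probabilities of the strings
$ux\,x^jv$.  Any polynomial that annihilates the matrix of $x$ in the
minimal representation therefore annihilates $Y$, and the eigenvalue
survives.

Both spanning conditions hold for the unperturbed model, by minimality
and the invertibility of $M_x$.  Along the segment from that model to
our perturbation, they are guaranteed by the nonvanishing of two
determinants.  These are rational functions of the position on the
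segment and are not identically zero, so they vanish at only finitely
many points.  A point near the perturbed end thus satisfies both
conditions and still has a nonreal eigenvalue.  By
theorem~\ref{necessary}, no hierarchical model attains its output.
\qed

\end{document}
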